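# A Finite-Time Analysis of the Wang–Landau Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wang–Landau algorithm learns $k$ normalising constants by stochastic gradient steps along a single Markov chain, which it reweights as it runs. We prove that it succeeds in polynomial time whenever the chain with the *correct* weights has polynomial relaxation time $t_{\rm rel}$, with no assumption about any other weights. Up to factors logarithmic in the smallest probability, the error after $n \gtrsim k^3 t_{\rm rel}$ rounds is $O(k t_{\rm rel}/n)$. The learning rate must be small or decaying: a constant rate $\eta$ can cost $\exp(\Omega(\sqrt{\eta t_{\rm rel}}))$ rounds, and the original schedule of Wang and Landau can be exponentially slow.

## 1 Introduction

A finite set $\mathcal X$ is partitioned into $k \ge 2$ non-empty bins $\mathcal X_1,\dots,\mathcal X_k$, and $I(x)$ is the index of the bin containing $x$. A positive distribution $\pi$ on $\mathcal X$ is known up to normalisation. The learner wants the masses $\pi(\mathcal X_i)$, which may be exponentially small. The bins might be level sets of an energy or a loss. They might also be the temperatures in simulated tempering, in which case the masses are proportional to the partition functions.

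For $\theta\in\mathbb R^k$ put $\pi_\theta(x)\propto\pi(x)\exp(-\theta_{I(x)})$. Fix any proposal kernel $Q$ and let $P_\theta$ be the Metropolis–Hastings kernel for $\pi_\theta$:
$$P_\theta(x,y)=\min\left\{Q(x,y),\ \frac{\pi_\theta(y)}{\pi_\theta(x)}Q(y,x)\right\}\qquad\text{for } y\neq x\,.$$
Algorithm 1 is the method of Wang and Landau (2001) with a general sequence of learning rates. It uses no projection or restarts.

```
args: learning rates η_1, η_2, ... > 0 and any initial state X_0
let θ_1 = 0
for t = 1, 2, ...:
  sample X_t from P_{θ_t}(X_{t-1}, ·)
  update ∀i  θ_{t+1,i} = θ_{t,i} + η_t (1{I(X_t) = i} − 1/k)
```
**Algorithm 1.** Wang–Landau.

The target is $\theta^\star_i=\log\pi(\mathcal X_i)-\frac1k\sum_j\log\pi(\mathcal X_j)$, for which $\mu=\pi_{\theta^\star}$ gives mass $1/k$ to every bin. We call $P_{\theta^\star}$ the *ideal chain*, assume it is irreducible, and write $t_{\rm rel}$ for the inverse of its spectral gap.

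Suppose the ideal chain mixes quickly. Does Algorithm 1 then find $\theta^\star$ quickly? The obstacle is circularity. Good gradients require a chain that mixes, and the chain is only known to mix once the weights have been learned. Already on a path of three singleton bins whose middle state has mass $e^{-b}$, the ideal chain relaxes in constant time while $P_0$ needs time of order $e^b$.

We show that the answer is yes. The error is measured by
$$\operatorname{Err}_t=\frac1k\sum_{i=1}^k\varphi(\theta_{t,i}-\theta^\star_i)\qquad\text{with}\qquad\varphi(u)=e^u-1-u\,,$$
which is about half the mean squared error near $\theta^\star$. For $\varepsilon\in(0,1]$ we have $\varphi(u)\ge\varepsilon^2/3$ whenever $|u|\ge\varepsilon$, so
$$\mathbb P\left(\|\theta_t-\theta^\star\|_\infty\ge\varepsilon\right)\le 3k\,\mathbb E[\operatorname{Err}_t]/\varepsilon^2\,.\tag{1}$$
Outside this event the softmax of $\theta_t$ estimates every bin mass within a factor of $e^{2\varepsilon}$. Let
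$$B=\log\frac1{\min_i\pi(\mathcal X_i)}\,,\qquad L=\log\frac e{\min_x\mu(x)}\,,\qquad\tau=t_{\rm rel}L^{3/2}\,.$$

**Theorem 1.** *There are universal constants $c,C>0$ with the following property. Suppose that for some $s\ge1$ and all $t\ge s$,*
$$\eta_t\le\frac c{k^2\tau}\qquad\text{and}\qquad0\le\eta_t-\eta_{t+1}\le\frac{\eta_t^2}{4k}\,.$$
*Then for all $n\ge s$,*
$$\mathbb E[\operatorname{Err}_n]\le2\exp\left(B+\sum_{t=1}^{s-1}\eta_t-\frac1{2k}\sum_{t=s}^{n-1}\eta_t\right)+C\tau\eta_n\,.$$

Three consequences are a fast rate, a schedule that needs no knowledge of the instance, and a guarantee for sampling.

**Corollary 2.** *Algorithm 1 has the following guarantees.*

1. *There is a schedule depending only on $k,\tau,B$ and an $n_0=O(k^3\tau B)$ such that $\mathbb E[\operatorname{Err}_n]=O(k\tau/n)$ for all $n\ge2n_0$.*
2. *If $\eta_t=t^{-\alpha}$ for a fixed $\alpha\in(0,1)$, then $\mathbb E[\operatorname{Err}_n]=O(\tau n^{-\alpha})$ for all $n$ larger than a polynomial in $k,\tau,B$.*
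3. *If $\eta_t=\eta\le c/(k^2\tau)$ and $n\ge\frac{2k}\eta(B+\log\frac1\eta)$, then the average of the laws of $X_{n+1},\dots,X_{2n}$ is within $O(\sqrt{k\tau\eta})$ of $\mu$ in total variation.*

A large learning rate can be ruinous, even when the algorithm starts at the right answer.

**Theorem 3.** *For every $\eta\in(0,1]$ and integer $m\ge2$ there is an instance with $3m$ states, $k=3$, $\theta^\star=0$ and $t_{\rm rel}=\Theta(m^2/\eta)$ on which Algorithm 1 with $\eta_t=\eta$ satisfies, for all $n$,*
$$\mathbb P(X_t\in\mathcal X_3\text{ for some }t\le n)\le n\,9^{1-m}\,.$$

The delay is superpolynomial in $t_{\rm rel}$ once $\eta t_{\rm rel}\gg\log^2t_{\rm rel}$. With three bins, the largest safe constant learning rate is therefore $1/t_{\rm rel}$ up to logarithmic factors. Wang and Landau start with $\eta=1$ and halve it whenever the histogram of visits to the $k$ bins is nearly flat. An unvisited bin prevents this, so their schedule can spend $\exp(\Omega(\sqrt{t_{\rm rel}}))$ rounds in its first stage.

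**Additional notation.** Write $\mathbb E_t$ for expectation given $X_0,\dots,X_t$, which determine $\theta_{t+1}$. For a function $h$ on $\mathcal X$, its mean under $\mu$ is $\mu(h)$ and $\|h\|=\max_x|h(x)|$. We abbreviate $P_t=P_{\theta_t}$ and
$$u_t=\theta_t-\theta^\star\,,\qquad\Phi_t=k\operatorname{Err}_t\,,\qquad f_t(x)=\exp(u_{t,I(x)})\,,\qquad\Lambda_t=\|f_t\|\,.$$
Since $t_{\rm rel}\ge1/2$ and $L\ge1+\log2$, we have $\tau\ge1$.

## 2 Proof of Theorem 1

If $X_t$ were an exact sample from $\pi_{\theta_t}$, then $\Phi_t$ would contract in expectation at rate $\eta_t/k$, up to second-order terms. The chain can be far from equilibrium, so we correct $\Phi_t$ with the solution of a Poisson equation for $P_t$. Such solutions are generally as large as the mixing time of $P_t$. Here the function to be averaged is $f_t$, which cancels the reweighting exactly. As a result, the solution is a voltage in an electrical network that can be compared with the ideal one.

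**Definition 4.** Given a function $w$ on unordered pairs of distinct states, let
$$\mathcal E_w(g,h)=\sum_{\{x,y\}}w(x,y)\,(g(x)-g(y))\,(h(x)-h(y))\,.$$
We call $w$ an *$R$-network* if $w\ge0$ and $\operatorname{Var}_\mu(h)\le R\,\mathcal E_w(h,h)$ for all $h$. For an $R$-network $w$ and a function $\rho$ with $\mu(\rho)=0$, the *voltage* $v(w,\rho)$ is the function $g$ with $\mu(g)=0$ and
$$\mathcal E_w(g,h)=\mu(\rho h)\qquad\text{for all }h\,.$$

The voltage exists and is unique, because $\mathcal E_w$ is an inner product on functions of mean zero and both sides vanish for constant $h$. We need three lemmas, which are proved in Sections 3 to 5. Two of them control the size of a voltage and its sensitivity to the network.

**Lemma 5.** *If $w$ is an $R$-network and $\mu(\rho)=0$, then $\|v(w,\rho)\|\le8RL\|\rho\|$.*

**Lemma 6.** *Let $w,w'$ be $R$-networks with $|w'-w|\le\beta\min(w,w')$ pointwise and let $\mu(\rho)=\mu(\rho')=0$. Then*
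$$\|v(w',\rho')-v(w,\rho)\|\le64RL^{3/2}\big(\|\rho'-\rho\|+\beta\max(\|\rho\|,\|\rho'\|)\big)\,.$$

Lemma 6 is linear in $R$, which is what permits a learning rate of order $1/t_{\rm rel}$. Applying both bounds to Algorithm 1 produces the correction.

**Lemma 7.** *There is a universal constant $C_0$ and there are functions $g_t$ on $\mathcal X$, with $g_t$ determined by $\theta_t$, such that for all $t$:*

- *(i) $\sum_iu_{t,i}=0$ and $\Phi_t=\sum_i\exp(u_{t,i})-k$ and $\Lambda_t\le2+2\Phi_t$.*
- *(ii) $g_t-P_tg_t\ge f_t-1$ pointwise.*
- *(iii) If $\eta_t\le1/2$, then $\|g_t\|\le C_0\tau(1+k\Phi_t)$ and $\|g_{t+1}-g_t\|\le C_0\eta_t\tau(1+k\Phi_t)$.*

*Proof of Theorem 1.* Let $C_1=4+2C_0$ and $c=1/(4C_1)$. The Lyapunov function is
$$V_t=\Phi_t+\eta_tg_t(X_t)\,.$$
Fix $t\ge s$ and write $\eta=\eta_t$, which is at most $1/2$. Then
$$\Phi_{t+1}\overset{(a)}=e^{-\eta/k}\big(\Phi_t+k+(e^\eta-1)f_t(X_t)\big)-k\overset{(b)}\le\left(1-\frac\eta k\right)\Phi_t+\eta\,(f_t(X_t)-1)+2\eta^2\Lambda_t\,,\tag{2}$$
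where (a) is the update rule combined with Lemma 7(i). In (b) we used $e^{-\eta/k}\le\min(1,\,1-\eta/k+\eta^2/k^2)$ and $e^\eta-1\le\eta+\eta^2$ and $\Phi_t+k\le k\Lambda_t$. The correction satisfies
$$\mathbb E_t[g_{t+1}(X_{t+1})]\overset{(a)}\le g_{t+1}(X_t)-(f_{t+1}(X_t)-1)\overset{(b)}\le g_t(X_t)+\|g_{t+1}-g_t\|-(f_t(X_t)-1)\,,\tag{3}$$
where (a) is Lemma 7(ii) and (b) holds because the coordinate of the visited bin increases. Add $\eta$ times (3) to (2). The terms in $f_t(X_t)$ cancel and
$$\begin{aligned}
\mathbb E_t[V_{t+1}]&\le V_t-\frac{\eta\Phi_t}k+2\eta^2\Lambda_t+\eta\|g_{t+1}-g_t\|+(\eta-\eta_{t+1})\|g_{t+1}\|\\
&\overset{(a)}\le V_t-\frac{\eta\Phi_t}k+C_1\eta^2\tau(1+k\Phi_t)\\
&\overset{(b)}\le V_t-\frac{3\eta\Phi_t}{4k}+C_1\eta^2\tau\,,
\end{aligned}$$
where (a) uses Lemma 7(i) and (iii) with $\eta-\eta_{t+1}\le\eta^2/8$, and (b) uses $C_1\eta\tau k^2\le1/4$. The last inequality and Lemma 7(iii) also give
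$$|V_t-\Phi_t|\le\Phi_t/4+C_1\eta_t\tau\,.\tag{4}$$
Consequently
$$\mathbb E_t[V_{t+1}]\le\left(1-\frac{\eta_t}{2k}\right)V_t+2C_1\eta_t^2\tau\,.$$

Let $D_t=\mathbb E[V_t]-8C_1k\tau\eta_t$. Since $\eta_{t+1}\ge\eta_t-\eta_t^2/(4k)$, the previous display implies that $D_{t+1}\le(1-\eta_t/(2k))D_t$. By (4), $D_s\le\frac54\mathbb E[\Phi_s]$ and $\frac34\mathbb E[\Phi_n]\le D_n+9C_1k\tau\eta_n$. Hence
$$\mathbb E[\Phi_n]\le\frac53\exp\left(-\frac1{2k}\sum_{t=s}^{n-1}\eta_t\right)\mathbb E[\Phi_s]+12C_1k\tau\eta_n\,.$$
Every coordinate of $u_1=-\theta^\star$ is at most $B$, so $\Phi_s\le k\Lambda_s\le k\exp(B+\sum_{t<s}\eta_t)$. Dividing by $k$ gives the theorem. ∎

## 3 Proof of Lemma 5

Assume $\rho\ne0$, since otherwise the voltage is zero. Let $g=v(w,\rho)$, let $\ell_0$ be a median of $g$ under $\mu$, and put $p(\ell)=\mu(\{g>\ell\})$. Fix $\ell\ge\ell_0$ and let $h=\max(g-\ell,0)$. By Cauchy–Schwarz, $\mu(h)^2\le p(\ell)\mu(h^2)\le\mu(h^2)/2$. Therefore
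$$\mu(h^2)\le2\operatorname{Var}_\mu(h)\overset{(a)}\le2R\,\mathcal E_w(h,h)\overset{(b)}\le2R\,\mathcal E_w(g,h)\overset{(c)}=2R\,\mu(\rho h)\le2R\|\rho\|\sqrt{p(\ell)\mu(h^2)}\,,$$
where (a) and (c) are Definition 4, and (b) holds because $h$ is a non-decreasing 1-Lipschitz function of $g$. Thus $\mu(h^2)\le(2R\|\rho\|)^2p(\ell)$, and Markov's inequality gives
$$p(\ell+4R\|\rho\|)\le p(\ell)/4\,.$$
Starting from $\ell_0$, apply this $\lceil\log_4(1/\min_x\mu(x))\rceil\le L$ times. The remaining mass is less than $\min_x\mu(x)$ and must be zero. Hence $g\le\ell_0+4RL\|\rho\|$. The same reasoning for $-g$ shows that the values of $g$ lie in an interval of length $8RL\|\rho\|$. This interval contains $\mu(g)=0$. ∎

## 4 Proof of Lemma 6

Let $\dot w=w'-w$ and $\dot\rho=\rho'-\rho$. For $r\in[0,1]$ put $w_r=w+r\dot w$ and $\rho_r=\rho+r\dot\rho$. Each $w_r$ is an $R$-network with $|\dot w|\le\beta w_r$. The voltage $g_r=v(w_r,\rho_r)$ solves an invertible linear system whose coefficients are affine in $r$, so it is smooth in $r$. We fix $r$, suppress it in the notation, and prove that the derivative satisfies
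$$\|\dot g\|\le8T\|\dot\rho\|+63\beta T\sqrt L\,\|\rho\|\qquad\text{with }T=RL\,.\tag{5}$$
Integrating (5) over $r$ gives the lemma.

Differentiating the definition of the voltage yields $\mu(\dot g)=0$ and $\mathcal E_w(\dot g,h)=\mu(\dot\rho h)-\mathcal E_{\dot w}(g,h)$. Introduce the inner product
$$\mathcal A(h,h')=T\mathcal E_w(h,h')+\mu(hh')$$
and let $d$ be the function with $\mathcal A(d,h)=-T\mathcal E_{\dot w}(g,h)$ for all $h$. Taking $h=1$ shows that $\mu(d)=0$. Subtracting the two equations shows that $\dot g-d=v(w,\dot\rho+d/T)$. By Lemma 5,
$$\|\dot g\|\le8T\|\dot\rho\|+9\|d\|\,.\tag{6}$$

To bound $d$ at a state $z$, let $G$ be the function with
$$\mathcal A(G,h)=h(z)+\mu(h)\qquad\text{for all }h\,.\tag{7}$$
Taking $h=1$ gives $\mu(G)=2$, so $G(z)\le e^L$ provided that $G\ge0$. In fact $G\ge1$. To see this, take $h=\max(1-G,0)$. This is a non-increasing function of $G$, so $\mathcal E_w(G,h)\le0$ and
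$$0\le h(z)=T\mathcal E_w(G,h)+\mu((G-1)h)\le-\mu(h^2)\,.$$

For a pair $\{x,y\}$ with a fixed orientation write $\nabla h=h(x)-h(y)$ and $\bar h=(h(x)+h(y))/2$. Taking $h=d$ in (7) gives $d(z)=\mathcal A(d,G)=-T\mathcal E_{\dot w}(g,G)$. By $|\dot w|\le\beta w$ and Cauchy–Schwarz,
$$|d(z)|\le\beta\sqrt{S_1S_2}\qquad\text{with}\qquad S_1=T\sum_{\{x,y\}}w\,\frac{(\nabla G)^2}{\bar G}\quad\text{and}\quad S_2=T\sum_{\{x,y\}}w\,\bar G\,(\nabla g)^2\,.$$
For the first sum,
$$S_1\overset{(a)}\le T\mathcal E_w(G,\log G)\overset{(b)}=\log G(z)-\mu((G-1)\log G)\overset{(c)}\le L\,,$$
where (a) holds because the logarithmic mean is at most the arithmetic mean, (b) is (7), and (c) uses $G\ge1$ and $G(z)\le e^L$. For the second,
$$\begin{aligned}
S_2&\overset{(a)}=T\mathcal E_w(g,gG)-\frac T2\mathcal E_w(G,g^2)\\
&\overset{(b)}=T\mu(\rho gG)-\frac{g(z)^2}2+\frac{\mu((G-1)g^2)}2\\
&\overset{(c)}\le2T\|\rho\|\|g\|+\frac{\|g\|^2}2\overset{(d)}\le48T^2\|\rho\|^2\,,
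\end{aligned}$$
where (a) uses $\nabla(gG)=\bar G\nabla g+\bar g\nabla G$ and $\nabla(g^2)=2\bar g\nabla g$. Step (b) is the definition of the voltage together with (7). Step (c) uses $G\ge1$ and $\mu(G)=2$, and (d) is Lemma 5. Hence $\|d\|\le7\beta T\sqrt L\|\rho\|$, and substituting into (6) proves (5). ∎

## 5 Proof of Lemma 7

The coordinates of $\theta_1$, of $\theta^\star$ and of every update sum to zero. This gives the two identities in (i). Since $u\le e^u/2$, we have $e^u\le2+2\varphi(u)$, which bounds $\Lambda_t$.

For (ii), let $m_t=\mu/f_t$, which is proportional to $\pi_{\theta_t}$, and define
$$w_t(x,y)=m_t(x)P_t(x,y)=\min\{m_t(x)Q(x,y),\ m_t(y)Q(y,x)\}\,.$$
Replacing $m_t$ by $\mu$ gives the conductances of the ideal chain. These form a $t_{\rm rel}$-network, by the variational formula for the spectral gap. Since $m_t\ge\mu/\Lambda_t$, it follows that $w_t$ is a $\Lambda_tt_{\rm rel}$-network. Testing the definition of a voltage against the indicator of $x$ and dividing by $m_t(x)$ shows that
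$$g=v(w_t,\rho)\qquad\text{implies}\qquad g-P_tg=f_t\rho\,.\tag{8}$$
Let $Z_t=\mu(1/f_t)=\frac1k\sum_i\exp(-u_{t,i})$. Jensen's inequality and (i) give $Z_t\ge1$. Put
$$\rho_t=1-\frac1{Z_tf_t}\qquad\text{and}\qquad g_t=v(w_t,\rho_t)\,.$$
This is well defined because $\mu(\rho_t)=0$. By (8), $g_t-P_tg_t=f_t-1/Z_t\ge f_t-1$.

For (iii), let $M_t=\|1/(Z_tf_t)\|\in[1,k]$, so that $\|\rho_t\|\le M_t$. Lemma 5 gives $\|g_t\|\le8\tau\Lambda_tM_t$. In one round each value of $f_t$ and $w_t$ is multiplied by a factor in $[e^{-\eta_t},e^{\eta_t}]$. With $\eta_t\le1/2$ this means that
$$w_t\text{ and }w_{t+1}\text{ are }2\Lambda_tt_{\rm rel}\text{-networks}\qquad\text{and}\qquad|w_{t+1}-w_t|\le2\eta_t\min(w_t,w_{t+1})\,.\tag{9}$$
Similarly $\|\rho_{t+1}-\rho_t\|\le(e^{2\eta_t}-1)M_t\le4\eta_tM_t$, and so $\|\rho_{t+1}\|\le3M_t$. Lemma 6 now gives $\|g_{t+1}-g_t\|\le1280\eta_t\tau\Lambda_tM_t$.

It remains to check that $\Lambda_tM_t\le8(1+k\Phi_t)$. If $\Phi_t<1/3$, then $\|u_t\|_\infty\le1$, and $Z_t\ge1$ implies $\Lambda_tM_t\le e^2\le8$. If $\Phi_t\ge1/3$, then $\Lambda_t\le8\Phi_t$ by (i) and $M_t\le k$. ∎

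## 6 Proof of Corollary 2

For the first part, let $\eta_0=c/(k^2\tau)$ and
$$n_0=1+\left\lceil\frac{2k}{\eta_0}\left(B+\log\frac1{\tau\eta_0}\right)\right\rceil\qquad\text{and}\qquad\frac1{\eta_t}=\frac1{\eta_0}+\frac{\max(t-n_0,0)}{4k}\,.$$
Since $B\ge\log k$, we have $n_0=O(k^3\tau B)$. Theorem 1 applies with $s=1$. Comparison with an integral shows that $\frac1{2k}\sum_{t=n_0}^{n-1}\eta_t\ge2\log(\eta_0/\eta_n)$. The exponential in the theorem is therefore at most $\tau\eta_0(\eta_n/\eta_0)^2\le\tau\eta_n$. Finally, $\eta_n\le8k/n$ when $n\ge2n_0$.

For the second part, $\eta_t-\eta_{t+1}\le t^{-1-\alpha}$, so Theorem 1 applies with
$$s=\left\lceil\max\left\{(k^2\tau/c)^{1/\alpha},\ (4k)^{1/(1-\alpha)}\right\}\right\rceil\,.$$
When $n\ge2s$ the exponential is at most $\exp(B+s-n^{1-\alpha}/(4k))$. This is below $n^{-\alpha}$ once $n$ exceeds a polynomial in $k,\tau,B$.

For the third part, Theorem 1 gives $\mathbb E[\Phi_t]=O(k\tau\eta)=O(1)$ for $t>n$, and hence $\mathbb E[\Lambda_t]=O(1)$. Fix $A\subset\mathcal X$ and let $\rho=\mathbf 1_A-\mu(A)$ and $h_t=v(w_t,\rho)$. By (9) and Lemmas 5 and 6, $\|h_t\|\le8\tau\Lambda_t$ and $\|h_{t+1}-h_t\|\le256\eta\tau\Lambda_t$. By (8),
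$$f_{t+1}(X_t)\rho(X_t)=h_t(X_t)-\mathbb E_t[h_{t+1}(X_{t+1})]+(h_{t+1}-h_t)(X_t)\,.$$
Taking expectations and telescoping,
$$\left|\frac1n\sum_{t=n+1}^{2n}\mathbb E[\rho(X_t)]\right|\le O\left(\frac\tau n+\eta\tau\right)+\sup_{t>n}\mathbb E\|f_t-1\|\,.$$
The first term is $O(\eta\tau)$ because $n\ge1/\eta$. For the second, note that $\varphi(u)\ge u^2/2$ when $u\ge0$ and $\varphi(u)\ge(1-e^u)^2/2$ when $u\le0$. In both cases $|e^u-1|\le\varphi(u)+\sqrt{2\varphi(u)}$. Hence $\mathbb E\|f_t-1\|\le\mathbb E[\Phi_t+\sqrt{2\Phi_t}]=O(\sqrt{k\tau\eta})$. ∎

## 7 Proof of Theorem 3

The instance is a path on which adapting the weights pushes the chain to the left. Let $\pi$ be uniform on $\{1,\dots,3m\}$ and $X_0=1$. The odd states in $\{1,\dots,2m\}$ form $\mathcal X_1$, the even ones form $\mathcal X_2$, and the last $m$ states form $\mathcal X_3$. The bins have equal mass, so $\theta^\star=0$.

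Let $q=\eta/800$. Set $Q(x,x+1)=q$ and $Q(x,x-1)=7q$ whenever these neighbours exist, with the remaining mass on $x$. The ideal chain moves to each neighbour with probability $q$. Its spectral gap is $q$ times that of the Laplacian of the path, which gives $t_{\rm rel}=\Theta(m^2/\eta)$.

Condition on the history up to an arrival at some $x\in\{2,\dots,2m-1\}$. Both neighbours of $x$ belong to the same bin. Let $\delta$ be the current value of $\theta_{I(x)}-\theta_{I(x+1)}$. In the next round the chain moves

- right with probability $q\min(1,7e^\delta)$, and
- left with probability $q\min(7,e^\delta)$.

While the chain stays at $x$, the value of $\delta$ increases by $\eta$ per round. The probability of leaving to the right in a round with $e^\delta<7$ is therefore at most
$$49q\sum_{j=0}^\infty e^{-j\eta}\le\frac{98q}\eta\le\frac18\,.$$
In rounds with $e^\delta\ge7$, a move goes right with conditional probability $1/8$. So whatever the history, the visit to $x$ ends with a step to the right with probability at most $1/4$.

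It follows that $3^{X_t}$, observed at the times when the chain moves, is a supermartingale from each move $1\to2$ until the chain next reaches $1$ or $2m$. By optional stopping, such an excursion reaches $2m$ with probability at most $3^2/3^{2m}=9^{1-m}$. At most $n$ excursions begin in the first $n$ rounds, and $\mathcal X_3$ can only be entered through $2m$. A union bound finishes the proof. ∎

## 8 Related work and discussion

The ideal chain is the multicanonical sampler of Berg and Neuhaus (1992). Versions of Algorithm 1 are used in machine learning to sample multimodal posteriors (Deng et al., 2020) and to measure volumes in the parameter space of neural networks (Pakman et al., 2026). Dai and Liu (2020) interpret it as stochastic gradient descent on a convex function.

Asymptotic convergence was proved by Liang et al. (2007), Atchadé and Liu (2010) and Fort et al. (2015), the last with a central limit theorem. Jacob and Ryder (2014) proved that a flat histogram is reached in finite time when the proposal density is bounded below. None of these results gives a polynomial running time.

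The closest work on efficiency is by Fort et al. (2014), who showed in a three-state model that the algorithm leaves a metastable state much sooner than Metropolis–Hastings. Dayal et al. (2004) observed numerically on Ising models that it scales like the ideal chain. To our knowledge, no general bound in terms of the ideal chain was known. Finite-time analyses of stochastic approximation with Markov noise, such as that of Karimi et al. (2019), assume bounds on the Poisson solution that hold uniformly over the parameters. Here those bounds can be exponential in $B$ at the very first iterate.

**Techniques.** Correcting a Lyapunov function with a Poisson solution is classical (Benveniste et al., 1990). Lattimore (2026, Lemma 3) combines an exponential potential with conservation of the sum of the logits to control softmax policy gradient. We use that combination in (2) and Lemma 7(ii). Lemma 5 is a discrete form of the truncation method of Stampacchia (1965). The logarithmic test function in Lemma 6 goes back to Moser (1961), and related sums over pairs of electrical flows were bounded by Schild et al. (2018).

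**Learning weights without annealing.** Provable samplers usually break the circularity by solving a sequence of easier problems. For example, Ge et al. (2018) learn the weights for simulated tempering one temperature at a time, which requires each initial segment of the ladder to mix. On a finite space, Theorem 1 needs only the full ladder to mix.

Another example is the permanent of a positive $d\times d$ matrix. Let $\mathcal X$ consist of the matchings of $K_{d,d}$ with $d$ or $d-1$ edges, weighted by the product of their entries and divided into $d^2+1$ bins by their unmatched vertices. Jerrum et al. (2004) proved that the ideal chain, with proposals that add, remove or slide an edge, has relaxation time polynomial in $d$ for every such matrix. They then found the weights by simulated annealing. By Corollary 2 and (1), Algorithm 1 finds them in polynomial time when run directly on the given matrix. The ratios of bin masses include the ratio of the permanent of a minor to that of the matrix, so $d$ runs and a telescoping product approximate the permanent. We do not claim a faster running time than annealing.

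**Rates.** Zhou and Bhatt (2005) argued that a constant learning rate leaves fluctuations of order $\sqrt\eta$, and Belardinelli and Pereyra (2007) proposed ending with a $1/t$ schedule. Theorem 1 and Corollary 2 give corresponding finite-time upper bounds. The factor $1/k$ in the exponent of Theorem 1 has the right order, since a coordinate of $\theta_t$ falls by at most $\eta_t/k$ per round.

**Remark 8.** Consider a chain that resamples from $\mu$ with probability $1/t_{\rm rel}$ and otherwise stays put. The empirical frequency of a bin has relative variance asymptotic to $(k-1)(2t_{\rm rel}-1)/n$. Up to the factor $L^{3/2}$, the rate $k\tau/n$ therefore matches the worst-case accuracy of a histogram collected from the ideal chain itself.

**Limitations.** We do not know whether the factor $k^2$ in the condition on the learning rate is needed, since Theorem 3 uses only three bins. The factor $L^{3/2}$ comes from bounding voltages at every state, and it restricts the result to finite spaces. A version for continuous spaces would need to replace it with a warm start or a stronger functional inequality.
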